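# Bayesian Estimation of Conditional Moment Models with Many, Possibly Nonsmooth, Expanded Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponentially tilted empirical likelihood posterior in correctly specified conditional moment models, expanded with $K$ approximating functions. The Bernstein–von Mises theorem of Chib, Shin and Simoni requires a twice differentiable moment function and, for splines, $K=o(n^{1/5})$. We first replace differentiability by continuity in mean and remove their principal growth condition. We then find sharp limits for locally supported bases such as B-splines. Suppose that the moment function is Hölder in mean square with exponent $\alpha\in[1/2,1]$, that its conditional moments of all orders are bounded and smooth in the parameter, and that $K\le n^\beta$ for some $\beta<1$. If $K=o(n^\alpha)$, the posterior is asymptotically normal with Chamberlain's variance, and its center is an efficient estimator plus a nonrandom shift of order $K^2/n^2$. When $\alpha<1$ is the exact exponent, this growth condition is also necessary. The shift is negligible for $K=o(n^{3/4})$, and this rate is sharp. Under further smoothness of the conditional moments, a jackknife removes the shift over the whole range. For bounded moment functions with two bounded derivatives, the normal approximation with a nonrandom shift holds for all $K=o(n/\log n)$. At $K\ge n/\log n$ the posterior can cease to exist.

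## 1 Introduction

Suppose that a parameter $\theta\in\Theta\subset\mathbb R^p$ is tied to the data only through the conditional moment (CM) restriction
$$\mathbf E[\rho(X,\theta)\mid Z]=0.\tag{1.1}$$
Chib, Shin and Simoni (2022), hereafter CSS, multiply $\rho$ by a vector $q^K(Z)$ of $K$ approximating functions. They then combine a prior with the exponentially tilted empirical likelihood (ETEL) of the resulting unconditional moments. Their Theorem 3.1 is a Bernstein–von Mises (BvM) theorem: the posterior is asymptotically normal, is centered at an efficient estimator, and has the variance of Chamberlain (1987). It requires two derivatives of $\rho$ and $\zeta(K)K^2/\sqrt n\to0$, where $\zeta(K)$ bounds $\|q^K\|$. For splines this means $K=o(n^{1/5})$.

Both requirements are restrictive. Tensor-product bases are large even with a few conditioning variables, and quantile restrictions are discontinuous. We ask how large $K$ can be, and how the answer depends on the roughness of $\rho$.

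Our first theorem contains the theorem of CSS. It needs no derivatives of $\rho$, and its only growth condition is their auxiliary one, $\zeta(K)^2K=o(n^{1-2/\gamma})$, where $\rho$ has $\gamma$ moments.

The main results concern locally supported bases and moment functions whose conditional moments of all orders are bounded and smooth in $\theta$. Let $\alpha\in[1/2,1]$ be the mean-square Hölder exponent of $\rho$, so that $\alpha=1/2$ for quantiles and $\alpha=1$ for smooth models. Within the range $K\le n^\beta$, $\beta<1$, we prove the following.

- If $K=o(n^\alpha)$, the conclusion of CSS holds up to a nonrandom shift of order $K^2/n^2$. It therefore holds unchanged when $K=o(n^{\min(\alpha,3/4)})$.
- In every such model with exact exponent $\alpha<1$, the condition $K=o(n^\alpha)$ is necessary. An explicit smooth model shows that $3/4$ is sharp as well.
- If the conditional moments have enough derivatives, a data-based translation of the posterior removes the shift whenever $K=o(n^\alpha)$.

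If $\rho$ and its first two derivatives are bounded, the normal approximation with a nonrandom shift extends to $K=o(n/\log n)$. This order is also sharp.

Several earlier results are close to ours. For generalized empirical likelihood estimators, Donald, Imbens and Newey (2003) need $K=o(n^{1/3})$ with splines, and Chang, Chen and Chen (2015) work below the same rate. Shen and Xu (2026) allow dimension $o((n/\log n)^{2/3})$, for the empirical likelihood ratio at the true parameter. Nonsmooth moments are treated by Parente and Smith (2011) and Yang and He (2012) when their number is fixed, and by Chen, Pouzo and Powell (2019) in a sieve setting. Walker (2024) and Kankanala (2025) prove BvM theorems for other posteriors in CM models.

We also borrow three ideas. The cancellation that makes the shift $K^2/n^2$ instead of $K/n$ was found for a fixed number of moments by Newey and Smith (2004), and for the ETEL by Schennach (2007). The interaction of a nonzero multiplier with a rough empirical process appears in the study of misspecified GMM by Hong and Li (2024). Our correction is a split-sample jackknife of the kind used by Dhaene and Jochmans (2015).

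Section 2 gives the setting and Section 3 the BvM theorems. Section 4 shows that the growth conditions are sharp, Section 5 describes the correction, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setting and Motivation

The data $W_i=(X_i,Z_i)$, $i\le n$, are i.i.d. from a fixed law $P$, and (1.1) holds at $\theta_*$. The function $\rho$ is $\mathbb R^d$-valued and $Z$ is $\mathbb R^{d_z}$-valued. The dimensions $p,d,d_z$ are fixed, while $K\to\infty$ with $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive constants that do not depend on $n$ or $K$. All suprema are assumed measurable.

**Example 1** (Linear model). Let $\rho=Y-\tilde X'\theta$, with $X=(Y,\tilde X)$. This covers heteroscedastic regression and instrumental variables. A change of size $r$ in $\theta$ changes $\rho$ by order $r$ in $L^2$.

**Example 2** (Quantile restriction). Let $\rho=1\{Y\le\tilde X'\theta\}-q_0$, with $0<q_0<1$. The corresponding change is of order $r^{1/2}$.

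**Example 3** (Power loss). Let $\rho=\operatorname{sign}(Y-\theta)|Y-\theta|^{\alpha-1/2}$, with $1/2\le\alpha<1$. This is the score of the loss $|Y-\theta|^{\alpha+1/2}$, and the change is of order $r^\alpha$.

These differences have no first-order effect when $K$ is fixed. When $K$ grows, they determine how many moments can be used.

## 3 Prior-Posterior Analysis

### 3.1 Expanded moments and posterior distribution

Let $g(W,\theta)=\rho(X,\theta)\otimes q^K(Z)$. A subscript $i$ denotes evaluation at $W_i$.

**Assumption 3.1.** (a) Every square-integrable function of $Z$ is the $L^2$ limit of its projections on the span of $q^K$. (b) $\sup_z\|q^K(z)\|\le\zeta(K)$ and $\mathbf E[q^Kq^{K\prime}]\ge cI$.

Let $H_{n,K}$ be the set of $\theta$ for which $0$ is interior to the convex hull of the $g_i(\theta)$. On this set define
$$\hat\lambda(\theta)=\arg\min_\lambda\sum_ie^{\lambda'g_i(\theta)},\qquad \hat p_i(\theta)=\frac{e^{\hat\lambda(\theta)'g_i(\theta)}}{\sum_je^{\hat\lambda(\theta)'g_j(\theta)}},\qquad L_n(\theta)=\sum_i\log\{n\hat p_i(\theta)\},$$
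and put $L_n=-\infty$ elsewhere. As in Schennach (2005) and CSS, the posterior is
$$\pi(\theta\mid W_{1:n},K)\propto\pi(\theta)e^{L_n(\theta)}.$$

### 3.2 Asymptotic properties

Let $\mathcal U\subset\Theta$ be compact, with $\theta_*$ in its interior. Define
$$F=1+\sup_{\theta\in\mathcal U}\|\rho(X,\theta)\|,\qquad \omega(\theta,r)=\sup_{\tilde\theta\in\mathcal U,\ \|\tilde\theta-\theta\|\le r}\|\rho(X,\tilde\theta)-\rho(X,\theta)\|.$$
Also let $\rho^P(Z,\theta)=\mathbf E[\rho(X,\theta)\mid Z]$ and $\Sigma(Z)=\mathbf E[\rho(X,\theta_*)\rho(X,\theta_*)'\mid Z]$.

**Assumption 3.2.** For all $\theta\in\mathcal U$ and $r>0$:

(a) $\rho^P(Z,\theta)=0$ a.s. only if $\theta=\theta_*$;

(b) $\mathbf E[F^4\mid Z]\le C$ and $\Sigma(Z)\ge cI$;

(c) $\|\rho^P(Z,\theta)-D(Z)(\theta-\theta_*)\|_{L^2}\le C\|\theta-\theta_*\|^2$ for a matrix $D(Z)$ with $\mathbf E[D'D]$ finite and nonsingular;

(d) $\mathbf E[F\omega(\theta,r)\mid Z]\le Cr$.

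Part (d) is a bracketing condition in the style of Chen, Linton and Van Keilegom (2003). It allows jumps in $\rho$.

**Assumption 3.3.** Either $\mathcal U=\Theta$, or $\sup_{\theta\in\Theta\setminus\mathcal U}L_n(\theta)\le L_n(\theta_*)-cn$ with probability tending to one.

The second alternative is the identification condition of CSS. The first dispenses with it when $\Theta$ is compact and Assumption 3.2 holds on all of $\Theta$.

**Assumption 3.4.** The prior is a probability with a Lebesgue density that is continuous and positive at $\theta_*$.

Put
$$V=\big(\mathbf E[D'\Sigma^{-1}D]\big)^{-1},\qquad S_n=-\frac1{\sqrt n}\sum_iD(Z_i)'\Sigma(Z_i)^{-1}\rho(X_i,\theta_*),\qquad\Delta_n=VS_n.$$

**Definition 3.1.** The *BvM property holds at* a nonrandom sequence $\theta_n$ if the posterior exists with probability tending to one and
$$\sup_{B\ \mathrm{Borel}}\Big|\pi\big(\sqrt n(\theta-\theta_n)\in B\mid W_{1:n},K\big)-\mathcal N_{\Delta_n,V}(B)\Big|\overset{p}{\to}0.$$

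The conclusion of CSS is the BvM property at $\theta_*$.

**Theorem 3.1** (Any basis). *Let Assumptions 3.1–3.4 hold. Suppose that $F\in L^\gamma$ for some $\gamma\in(2,\infty]$ and that $\zeta(K)^2K/n^{1-2/\gamma}\to0$. Then the BvM property holds at $\theta_*$.*

The hypotheses of CSS imply these, with $\mathcal U$ a small ball and their prior condition read as continuity of the density. Their derivative bounds give Assumption 3.2(c) by Taylor's theorem and Assumption 3.2(d) by the Cauchy–Schwarz inequality. Our growth condition is their Assumption 3.6.

### 3.3 Locally supported approximating functions

Much larger $K$ is possible when the approximating functions have local supports.

**Assumption 3.5.** The span of $q^K$ has a basis $B=(B_1,\dots,B_K)'$ such that, with $\mathcal Z_k=\{B_k\ne0\}$,
$$|B_k|\le C,\qquad\|B(Z)\|\ge c,\qquad P(Z\in\mathcal Z_k)\le C/K,\qquad\mathbf E[BB']\ge(c/K)I.$$
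The indices can be identified with distinct points of $\mathbb Z^{d_z}$ so that $\mathcal Z_k\cap\mathcal Z_l=\emptyset$ whenever $\|k-l\|>C$.

This holds for tensor-product B-splines of fixed degree with quasi-uniform knots, including histograms, when $Z$ lies in a cube and has a density bounded above and away from zero there.

**Assumption 3.6.** There is $\alpha\in[1/2,1]$ such that, for every integer $s\ge1$:

(a) $\mathbf E[F^s\mid Z]\le C_s$, $\ \mathbf E[F^s\omega(\theta,r)\mid Z]\le C_sr$ and $\mathbf E[F^s\omega(\theta,r)^2\mid Z]\le C_sr^{2\alpha}$, for all $\theta\in\mathcal U$ and $r>0$;

(b) on a fixed neighborhood of $\theta_*$, the map $\theta\mapsto\mathbf E[\rho(X,\theta)^{\otimes s}\mid Z]$ has two continuous derivatives, bounded uniformly in $Z$.

We can now state the main result.

**Theorem 3.2** (Local bases). *Let Assumptions 3.1–3.6 hold, with $K\le n^\beta$ for some $\beta<1$ and $K=o(n^\alpha)$. Then the BvM property holds at a sequence*
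$$\theta_n=\theta_*+O(K^2/n^2).$$
*In particular, it holds at $\theta_*$ if $K=o(n^{\min(\alpha,3/4)})$.*

The proof has three parts. We approximate $L_n$, with error $o_p(1)$, by a polynomial in local sample moments. We then expand the mean of this polynomial in powers of $K/n$, and find that the first-order term has zero gradient at $\theta_*$. Finally, we show that its fluctuations reduce to the efficient score and one $U$-process of size $(K/n^\alpha)^{1/2}$.

For bounded smooth moment functions, the gap between $n^\beta$ and $n$ can be narrowed to a logarithm.

**Theorem 3.3** (Bounded smooth moments). *Let Assumptions 3.1–3.5 hold. Suppose that $F$ is bounded and that, near $\theta_*$, $\rho(X,\cdot)$ has two continuous derivatives bounded by a constant. If $K=o(n/\log n)$, the BvM property holds at a sequence $\theta_n=\theta_*+O(\sqrt{K/n})$.*

**Examples 1–3 (continued).** Suppose that the identification, rank and variance conditions of Assumption 3.2 hold.

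In Example 1, Assumption 3.6 holds with $\alpha=1$ if all conditional moments of $(Y,\tilde X)$ are bounded.

In Example 2, let $\tilde X$ be bounded. Let the density of $Y-\tilde X'\theta_*$ given $(\tilde X,Z)$ be bounded, have a bounded continuous derivative, and be bounded away from zero near the origin. Then $\omega(\theta,r)\le1\{|Y-\tilde X'\theta|\le Cr\}$, and the assumption holds with $\alpha=1/2$.

In Example 3, let $Y-\theta_*$ be independent of $Z$, with a smooth, symmetric, compactly supported density that is positive at zero. Then $\omega\le Cr^{\alpha-1/2}$ when $|Y-\theta|\le2r$, and $\omega\le C(\alpha-\frac12)r|Y-\theta|^{\alpha-3/2}$ otherwise. Integration gives part (a), and smoothness of the density gives part (b).

## 4 Sharpness of the Growth Conditions

The restriction $K=o(n^\alpha)$ is needed in every model covered by Theorem 3.2 whose exponent is exactly $\alpha<1$.

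**Theorem 4.1.** *Let Assumptions 3.1–3.6 hold with $\alpha<1$, and let $K\le n^\beta$ for some $\beta<1$. Suppose that, for all $\theta,\tilde\theta$ near $\theta_*$,*
$$\mathbf E\|\rho(X,\theta)-\rho(X,\tilde\theta)\|^2\ge c\|\theta-\tilde\theta\|^{2\alpha}.\tag{4.1}$$
*Then the BvM property holds at some sequence $\theta_n$ if and only if $K=o(n^\alpha)$.*

Examples 2 and 3 satisfy (4.1), as one sees by restricting the expectation to the event that $Y$ lies between the two fitted values. Thus every exponent in $[1/2,1)$ occurs as a threshold. Example 2 with splines also shows that the growth condition of Theorem 3.1 is sharp when $\gamma=\infty$.

One elementary model settles the other two thresholds.

**Proposition 4.1.** *Let $Y$ be Bernoulli$(\theta_*)$ and independent of $Z\sim U[0,1]$. Let $\rho=Y-\theta$, let $\Theta\subset(0,1)$ be a compact interval with $\theta_*$ in its interior, and let $q^K$ consist of the indicators of $K$ equal cells. Let Assumption 3.4 hold.*

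*(a) If $K/n^{3/4}\to\kappa\in(0,\infty)$, the BvM property holds at $\theta_*-(1-2\theta_*)\kappa^2/\sqrt n$. It therefore fails at $\theta_*$ unless $\theta_*=1/2$.*

*(b) If $K\ge n/\log n$, then $H_{n,K}$ is empty with probability tending to one.*

## 5 Recentering the Posterior

Because the shift is nonrandom, it can be estimated by varying the sample size. For $j=1,\dots,J$, form $j$ disjoint blocks of $\lfloor n/j\rfloor$ observations. Compute the coordinatewise posterior median on each block, always with the same $q^K$, and let $\hat\theta^{(j)}$ be the average of these medians. Put
$$\hat\theta^{\rm jack}=\sum_{j=1}^J(-1)^{j-1}\binom Jj\hat\theta^{(j)}.$$

**Theorem 5.1.** *Let the hypotheses of Theorem 3.2 hold, and fix an integer $J>1/\{2(1-\beta)\}$. Suppose that Assumption 3.6(b) holds with $J+1$ derivatives. Then $\sqrt n(\hat\theta^{\rm jack}-\theta_*)=\Delta_n+o_p(1)$, and the posterior translated by $\hat\theta^{\rm jack}-\hat\theta^{(1)}$ has the BvM property at $\theta_*$.*

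In practice one adds the same vector to every posterior draw. In Example 1, under the conditions above, this gives efficient and asymptotically calibrated credible intervals with $K=\lfloor n^\beta\rfloor$ for any $\beta<1$.

## 6 Conclusion

For local bases and under the stated moment conditions, three orders of $K$ govern the ETEL posterior. Roughness of the moment function becomes visible at $n^\alpha$, a removable bias at $n^{3/4}$, and failure of the convex hull condition at $n/\log n$. The analysis is confined to correctly specified models with a parameter of fixed dimension. Without local supports, or with only a few finite moments, we have established only the range in Theorem 3.1.

## Appendix: Proofs

### A.1 Preliminaries

The function $L_n$ depends on $q^K$ only through its span. For Theorem 3.1 we take $q=q^K$ orthonormal, which increases $\zeta=\zeta(K)$ by at most a constant factor and gives $K\le\zeta^2$. Elsewhere we take $q=\sqrt KB$. In both cases $cI\le\mathbf E[qq']\le CI$. Bars denote sample means, and
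$$\mu(\theta)=\mathbf Eg(W,\theta),\qquad\Omega=\mathbf E[g(W,\theta_*)g(W,\theta_*)'],\qquad G=\mathbf E[D\otimes q],$$
$$m=n/K,\qquad\tau=m^{-1/2},\qquad\Theta_M=\{\theta:\|\theta-\theta_*\|\le M\tau\}.$$
Then $cI\le\Omega\le CI$ and $\|G\|\le C$. Constants in statements about $\Theta_M$ may depend on the fixed number $M$. When Assumption 3.6 is not imposed we set $\alpha=1/2$. Since $\omega\le2F$, we always have $\mathbf E[\omega(\theta,r)^2\mid Z]\le Cr^{2\alpha}$.

We use three published inequalities, in which $s\ge2$.

**(R)** For independent centered vectors $\xi_i$ in any Euclidean space,
$$\mathbf E\Big\|\sum\xi_i\Big\|^s\le C_s\Big\{\Big(\sum\mathbf E\|\xi_i\|^2\Big)^{s/2}+\sum\mathbf E\|\xi_i\|^s\Big\}.$$
This is Rosenthal's inequality; see Pinelis (1994).

**(E)** Let $Y$ be a function of independent variables, and let $Y^{(i)}$ result from replacing the $i$th by an independent copy. Then $\|Y-\mathbf EY\|_{L^s}\le C_s\|\{\sum_i(Y-Y^{(i)})^2\}^{1/2}\|_{L^s}$ (Boucheron et al., 2005, Theorem 2).

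**(M)** If a class $\mathcal F$ has envelope $F_0$ and $L^2$ bracketing numbers $N_{[\,]}$, then
$$\Big\|\sup_{\varphi\in\mathcal F}\Big|\sum_i\{\varphi(W_i)-\mathbf E\varphi\}\Big|\Big\|_{L^2}\le C\sqrt n\int_0^{\|F_0\|_{L^2}}\sqrt{1+\log N_{[\,]}(x)}\,dx$$
(van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5).

We also use *peeling*. Let $Y(r)\ge0$ be nondecreasing, with $\mathbf EY(r)\le\varepsilon_n(\sqrt nr)^{s}$ and $\varepsilon_n\to0$. Summing over $r=2^j/\sqrt n$ shows that $\sup_rY(r)/(1+\sqrt nr)^{s'}=o_p(1)$ for every $s'>s$.

If $\sum_ie^{\lambda'g_i(\theta)}$ has a stationary point with nonsingular Hessian, then $\theta\in H_{n,K}$. Put
$$u_i=\hat\lambda(\theta)'g_i(\theta),\qquad a=\frac1n\sum_i(e^{u_i}-1),\qquad f(u)=u+ue^u-2(e^u-1)=\frac{u^3}6+O(u^4).$$
The first-order condition gives $\sum u_ie^{u_i}=0$. Hence
$$L_n(\theta)=n\{2a-\log(1+a)\}+\sum_if(u_i).\tag{A.1}$$
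For the same reason, $n|a|+|L_n|\le C\sum u_i^2$ when $\max|u_i|$ is small.

For a nonrandom base point $\theta_1\in\Theta_M$, write $\delta=\theta-\theta_1$, $h=\sqrt n\delta$ and $e_i=g_i(\theta)-g_i(\theta_1)$. Then
$$-n\bar g(\theta_1)'\Omega^{-1}\bar e=U_n-(n-1)\bar g(\theta_1)'\Omega^{-1}\mathbf Ee-R_n,\tag{A.2}$$
where
$$U_n=-\frac1n\sum_{i\ne j}g_i(\theta_1)'\Omega^{-1}(e_j-\mathbf Ee),\qquad R_n=\frac1n\sum_ig_i(\theta_1)'\Omega^{-1}e_i.$$

The next two lemmas hold under the hypotheses of Theorem 3.1, under those of Theorem 3.3, and under Assumptions 3.1–3.6 with $K\le n^\beta$.

**Lemma A.1.**

*(a) The function $s_K=-G'\Omega^{-1}g(W,\theta_*)$ converges in $L^2$ to $-D'\Sigma^{-1}\rho(X,\theta_*)$, and $G'\Omega^{-1}G\to V^{-1}$. For large $K$, $\|\mu(\theta)\|\asymp\|\theta-\theta_*\|$ on $\mathcal U$.*

*(b) With suprema over $\theta\in\mathcal U$ such that $\|\delta\|\le r$,*
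$$\mathbf E\sup\|\bar e-\mathbf Ee\|^2\le C\tau^2r^{2\alpha},\qquad\mathbf E\sup|U_n|\le C\sqrt Kr^\alpha.$$

*(c) $\|n^{-1}\sum F_i^2q_iq_i'\|=O_p(1)$.*

*Proof.* (a) The function $s_K$ is the projection of $-D'\Sigma^{-1}\rho(X,\theta_*)$ on the span of the coordinates of $g(W,\theta_*)$. Assumption 3.1(a) and boundedness of $\Sigma$ give the two limits.

Next, $\|\mu(\theta)\|$ is comparable to the norm of the projection of $\rho^P(\cdot,\theta)$ on the span of $q$. By Assumption 3.2, the functions $\rho^P(\cdot,\theta)/\|\theta-\theta_*\|$ have compact closure in $L^2$, and this closure excludes zero. The projections converge to the identity uniformly on compact sets.

(b) For $\lambda\in\mathbb R^{dK}$ write $\lambda(Z)=(I_d\otimes q(Z)')\lambda$. The functions $\lambda'e$ have envelope $\|\lambda(Z)\|\omega(\theta_1,r)$. For $0<x\le1$, an $xr$-net gives $Cx^{-p}$ brackets of size $C\|\lambda\|(xr)^\alpha$. By (M), for any index set $I$,
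$$\Big\|\sup\Big|\sum_{j\notin I}\lambda'(e_j-\mathbf Ee)\Big|\Big\|_{L^2}\le C\sqrt n\,\|\lambda\|r^\alpha.$$
Summing squares over coordinate vectors gives the first bound.

For the second we use a standard decoupling device. Let $I$ contain each index independently with probability $1/2$. Then
$$U_n=-4\,\mathbf E_I\sum_{j\notin I}\lambda_I'(e_j-\mathbf Ee),\qquad\lambda_I=\frac1n\Omega^{-1}\sum_{i\in I}g_i(\theta_1).\tag{A.3}$$
Condition on $I$ and $(W_i)_{i\in I}$, and use $\mathbf E\|\lambda_I\|^2\le C\tau^2$.

(c) The mean is bounded. In Theorem 3.1 the expected squared Frobenius deviation is at most $C\zeta^2K/n$. For a local basis, row $k$ has boundedly many nonzero entries, each at most $Cm^{-1}\sum_iF_i^21\{Z_i\in\mathcal Z_k\}$. These $K$ quantities have bounded means. Their largest deviation is $o_p(1)$, by (R) with large $s$ if $K\le n^\beta$, and by Bernstein's inequality in Theorem 3.3. ∎

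**Lemma A.2.** *Suppose that $L_n(\theta_*)=O_p(K)$.*

*(a) For all $A,\varepsilon>0$ there is $M$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$n^{p/2}\int_{\Theta\setminus\Theta_M}e^{L_n}\,d\pi\le e^{-AK}.$$

*(b) Let $\theta_n=\theta_*+O(\tau)$ be nonrandom and $h=\sqrt n(\theta-\theta_n)$. Suppose that, uniformly on each $\Theta_M$,*
$$L_n(\theta)-L_n(\theta_n)=h'S_n-\tfrac12h'V^{-1}h+o_p(1+\|h\|^2).\tag{A.4}$$
*Then the BvM property holds at $\theta_n$.*

*Proof.* (a) We use a trial multiplier, as in Newey and Smith (2004). For $\theta\in\mathcal U\setminus\{\theta_*\}$ let $\lambda=\tau\mu(\theta)/\|\mu(\theta)\|$.

In Theorem 3.1, $|\lambda'g_i(\theta)|\le\tau\zeta\max F_i=O_p(\tau\zeta n^{1/\gamma})=o_p(1)$. For a local basis, the entries of $\mu(\theta)$ are at most $C\|\theta-\theta_*\|/\sqrt K$, so $|\lambda'g_i(\theta)|\le C\tau\max F_i=o_p(1)$.

On $H_{n,K}$ we have $\sum\hat p_i(1+\lambda'g_i)=1$. The arithmetic–geometric mean inequality and Lemma A.1 give, uniformly on $\mathcal U$,
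$$L_n(\theta)\le-\sum\log(1+\lambda'g_i)\le-n\lambda'\bar g(\theta)+\sum(\lambda'g_i)^2\le O_p(K)-c\sqrt{nK}\,\|\theta-\theta_*\|.$$
Take a fixed ball about $\theta_*$ on which the prior density is bounded. Its part outside $\Theta_M$ contributes at most $e^{O_p(K)-cMK}$, with constants free of $M$. By the last display and Assumption 3.3, the rest of $\Theta$ contributes at most $n^{p/2}e^{O_p(K)-c\sqrt{nK}}$. Since $K=o(n)$, (a) follows.

(b) For large $M$, compare
$$\pi(\theta)e^{L_n(\theta)-L_n(\theta_n)}1\{\theta\in\Theta_M\}\quad\text{and}\quad\pi(\theta_*)e^{h'S_n-h'V^{-1}h/2}$$
as functions of $h$. Their difference is $o_p(1)$ uniformly on bounded sets, and both are bounded by $O_p(1)e^{-c\|h\|^2}$. So their $L^1$ distance is $o_p(1)$. Taking $\theta=\theta_*$ in (A.4) gives $L_n(\theta_n)=O_p(K)$. Part (a), with $A$ large, then makes the mass outside $\Theta_M$ negligible with probability arbitrarily close to one. Normalizing finishes the proof. ∎

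### A.2 Proof of Theorem 3.1

Take $\theta_1=\theta_*$. All bounds are uniform on $\Theta_M$. Note that $K^2/n\le\zeta^2K/n\to0$. Put
$$\lambda_0=-\Omega^{-1}\bar g(\theta_*),\qquad\Lambda_i=\|\lambda_0(Z_i)\|,\qquad\omega_i=\omega_i(\theta_*,\|\delta\|),\qquad\hat\Omega(\theta)=\frac1n\sum g_i(\theta)g_i(\theta)'.$$
Then $\|\lambda_0\|=O_p(\tau)$.

*Step 1: two sums.* We claim that
$$\sum\Lambda_i^4F_i^4=o_p(1),\qquad\sum\Lambda_i^2F_i\omega_i=o_p(1+\|h\|^2).\tag{A.5}$$
Let $\chi_i=\|q_i\|^2F_i^2/n$, so that $\mathbf E\sum\chi_i^2\le C\zeta^2K/n\to0$. Define $\Lambda_i^-$ by omitting observation $i$ from $\lambda_0$. Then $\Lambda_iF_i\le\Lambda_i^-F_i+C\chi_i$, and the terms in $\chi_i$ contribute $o_p(1)$ to both sums.

We have $\mathbf E(x'g_i(\theta_*))^2\le C\|x\|^2$ and $\mathbf E(x'g_i(\theta_*))^4\le C\zeta^2\|x\|^4$. So (R) gives $\mathbf E[(\Lambda_i^-)^s\mid W_i]\le C(\|q_i\|^2/n)^{s/2}$ for $s=2,4$. Therefore
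$$\mathbf E\sum(\Lambda_i^-F_i)^4\le C\zeta^2K/n,\qquad\mathbf E\sum(\Lambda_i^-)^2F_i\omega_i(\theta_*,r)\le CKr.$$
Peeling proves (A.5).

*Step 2: the second moment matrix.* We claim that
$$\|\hat\Omega(\theta)-\Omega\|=o_p(1),\qquad\sqrt n\,\|(\hat\Omega(\theta)-\Omega)\lambda_0\|=o_p(1+\|h\|).\tag{A.6}$$
The Frobenius bound in Lemma A.1(c) gives $\hat\Omega(\theta_*)=\Omega+o_p(1)$. It also gives
$$\|\hat\Omega(\theta)-\hat\Omega(\theta_*)\|\le2\Big\|\frac1n\sum F_i\omega_i(\theta_*,M\tau)q_iq_i'\Big\|\le C\tau+o_p(1).$$

For the second claim, write, at $\theta_*$,
$$(\hat\Omega-\Omega)\lambda_0=-n^{-2}\sum_{i,j}(g_ig_i'-\Omega)\Omega^{-1}g_j.$$
The terms with $i\ne j$ are centered in each argument, so their total has mean square at most $C\zeta^2K/n^2=o(1/n)$. By Lemma A.1(c), for arbitrary scalars $c_i$,
$$\Big\|\sum c_ig_i(\theta)\Big\|\le O_p(\sqrt n)\Big(\sum c_i^2\Big)^{1/2}.\tag{A.7}$$
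The diagonal terms thus contribute at most $O_p(n^{-1/2})(\sum\chi_i^2)^{1/2}+\|\bar g(\theta_*)\|/n=o_p(n^{-1/2})$. Finally, the Cauchy–Schwarz inequality gives
$$n\|(\hat\Omega(\theta)-\hat\Omega(\theta_*))\lambda_0\|\le C\Big(\sum\Lambda_i^2F_i\omega_i\Big)^{1/2}\Big\|\sum F_i^2q_iq_i'\Big\|^{1/2},$$
and (A.6) follows from (A.5).

*Step 3: the multiplier.* Let $\Phi_\theta(\lambda)=\sum e^{\lambda'g_i(\theta)}$. On any ball $\|\lambda\|\le M'\tau$ we have $\max|\lambda'g_i(\theta)|=o_p(1)$, so $\nabla^2\Phi_\theta/n=\Omega+o_p(1)$ there.

Lemma A.1(b), peeling and Assumption 3.2(c) give $\sqrt n\,\bar e=Gh+o_p(1+\|h\|)$. Expanding the exponential and using (A.5)–(A.7),
$$n^{-1/2}\nabla\Phi_\theta(\lambda_0)=\sqrt n\{\bar g(\theta)+\hat\Omega(\theta)\lambda_0\}+o_p(1)=Gh+o_p(1+\|h\|).$$
By convexity, the minimizer exists with probability tending to one and is $O_p(\tau)$. Taylor's theorem then gives
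$$\sqrt n(\hat\lambda-\lambda_0)=-\Omega^{-1}Gh+o_p(1+\|h\|),\qquad\Phi_\theta(\hat\lambda)-\Phi_\theta(\lambda_0)=-\tfrac12h'V^{-1}h+o_p(1+\|h\|^2).$$
In particular, $L_n=O_p(K)$ and $a=o_p(1)$.

*Step 4: the likelihood.* We have
$$\Phi_\theta(\lambda_0)-\Phi_{\theta_*}(\lambda_0)=n\lambda_0'\bar e+O\Big(\sum\Lambda_i^2F_i\omega_i\Big).$$
Apply (A.2) to the first term. Since $\mathbf E\sup_{\|\delta\|\le r}|R_n|\le CKr$, Lemma A.1(b) and peeling give $|U_n|+|R_n|=o_p(1+\|h\|^2)$. The middle term of (A.2) is $h'S_n+o_p(\|h\|)+O_p(\tau\|h\|^2)$. With Step 3, this shows that $n\{a(\theta)-a(\theta_*)\}$ equals the right side of (A.4).

It remains to bound the last term of (A.1). Let $v_i=\lambda_0'g_i(\theta_*)$ and $w_i=u_i(\theta)-v_i$. Steps 1 and 3 give $\sum v_i^4=o_p(1)$, $\max|w_i|=o_p(1)$ and $\sum w_i^2=O_p(1+\|h\|^2)$. Hence
$$\sum|f(u_i(\theta))-f(v_i)|\le C\sum(v_i^2|w_i|+|w_i|^3)=o_p(1+\|h\|^2).$$
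Use this at $\theta$ and at $\theta_*$. The derivative of $2a-\log(1+a)$ is $1+o_p(1)$, so (A.4) holds with $\theta_n=\theta_*$. Lemma A.2 applies. ∎

### A.3 Proof of Theorem 3.2

Steps 1–4 use only Assumptions 3.1–3.6 and $K\le n^\beta$.

Write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms. Write $Y\prec b$ if $\|Y\|_{L^s}\le C_{s,\varepsilon}n^\varepsilon b$ for all $s$ and all $\varepsilon>0$. This relation is preserved by sums, products, expectations, and maxima over polynomially many indices. Since $\tau\le n^{-(1-\beta)/2}$, the bound $Y\prec\tau^c$ implies $Y=o_p(1)$.

Call a tensor of fixed order, with each index taking $O(K)$ values, *local* if the sum of its absolute entries with any one index fixed is at most $C$. Its total absolute sum is then $O(K)$. If $\mathsf A$ and $\mathsf B$ are local, so are their contraction along one index and $K^{-1}\mathsf A\otimes\mathsf B$. A local matrix has bounded operator norm for each of $|\cdot|_1$, $\|\cdot\|$ and $|\cdot|_\infty$.

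The matrix $\Omega^{-1}$ is local (compare Demko, Moss and Smith, 1984). Indeed, $\Omega^{-1}=C^{-1}\sum_{j\ge0}(I-\Omega/C)^j$. The $j$th power has entries at most $(1-c/C)^j$, and $O((1+j)^{d_z})$ nonzero entries in each row.

*Step 1: local sample moments.* Fix $N\ge3$ with $n\tau^{N/2-1}\to0$. Let
$$y_i(\theta)=\rho(X_i,\theta)\otimes B(Z_i),\qquad T_j(\theta)=\frac1m\sum_iy_i(\theta)^{\otimes j},\qquad j\le N.$$
Only $O(K)$ entries of these tensors can be nonzero. Stack them as $T(\theta)=m^{-1}\sum t_i(\theta)$. Put $x(\theta)=T(\theta)-\mathbf ET(\theta_*)$, with blocks $x_1,\dots,x_N$, and $\nu(\theta)=\mathbf Ex(\theta)$. Thus $x_1=\sqrt K\bar g$ and $x_2=T_2-\Omega$.

Each coordinate of $t_i$ vanishes unless $Z_i$ lies in an associated set $\mathcal Z_k$. The vector $t_i$ has boundedly many nonzero coordinates, and
$$|t_i(\theta)|_1\le CF_i^N,\qquad|t_i(\tilde\theta)-t_i(\theta)|_1\le CF_i^N\omega_i(\theta,\|\tilde\theta-\theta\|).$$
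So $|\nu(\theta)|_\infty\le C\|\theta-\theta_*\|$. By (R), every coordinate of $x(\theta)$ has $L^s$ norm at most $C_s\tau$ on $\Theta_M$.

Take a $1/n$-net of $\Theta_M$ with $O(n^p)$ points. At each net point, (R) gives $\sum F_i^N\omega_i(\theta,1/n)\prec1$. Hence
$$\max_{\theta\in\text{net}}\ \sup_{\|\tilde\theta-\theta\|\le1/n}|x(\tilde\theta)-x(\theta)|_1\prec\frac1m,\qquad\sup_{\Theta_M}|x|_\infty\prec\tau.\tag{A.8}$$

*Step 2: a polynomial approximation.* With probability tending to one, $\sup_{\Theta_M}|x|_\infty\le\tau^{3/4}$, $\max F_i\le\tau^{-1/18}$, and every $\mathcal Z_k$ contains at most $Cm$ observations. On this event consider
$$\Gamma(\ell)=\ell-\Omega^{-1}\frac1m\sum e^{\ell'y_i}y_i$$
and its truncation
$$\Gamma_N(\ell)=-\Omega^{-1}\Big\{x_1+x_2\ell+\sum_{j=3}^N\frac{T_j[\ell^{\otimes(j-1)}]}{(j-1)!}\Big\}.$$
The Jacobian of $\Gamma$ is $-\Omega^{-1}\{x_2+m^{-1}\sum(e^{\ell'y_i}-1)y_iy_i'\}$. On the ball $|\ell|_\infty\le\tau^{2/3}$, its operator norm for $|\cdot|_\infty$ is at most $C\tau^{1/2}$. On the same ball, $\max|\ell'y_i|\le C\tau^{1/2}$ and $|\Gamma-\Gamma_N|_\infty\le C\tau^{N/2}$. Also $|\Gamma(0)|_\infty\le C\tau^{3/4}$.

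Both maps therefore send the ball into itself, and $\Gamma$ is a contraction. The Jacobian bound makes the Hessian of $\sum e^{\ell'y_i}$ nonsingular. So $\Theta_M\subset H_{n,K}$, and the fixed point of $\Gamma$ is $\sqrt K\hat\lambda(\theta)$. The $N$th iterate of $\Gamma_N$ from zero is within $C\tau^{N/2}$ of it. This iterate is a polynomial in $x$ with no constant term and with linear part $-b$, where $b=\Omega^{-1}x_1$.

Insert the iterate in (A.1), and replace $e^u$, $f$ and the logarithm by their Taylor polynomials of degree $N$. The error is $O(n\tau^{N/2-1})$. Thus
$$\sup_{\Theta_M}|L_n(\theta)-m\mathcal P(x(\theta))|=o_p(1),\tag{A.9}$$
where $\mathcal P$ is a nonrandom polynomial of bounded degree that depends on $K$ and $N$ but not on $n$.

The coefficient tensors of $\mathcal P$ are local. They arise by finitely many sums, contractions and products $K^{-1}\mathsf A\otimes\mathsf B$ from $\Omega^{-1}$, the tensors $\mathbf ET_j(\theta_*)$, and the tensors of the forms $(x,\ell_1,\dots,\ell_j)\mapsto x_j[\ell_1,\dots,\ell_j]$, all of which are local.

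Let $\Xi=\mathbf ET_3(\theta_*)$. Through degree three,
$$Ka=x_1'\ell+\tfrac12\ell'(\Omega+x_2)\ell+\tfrac16\Xi[\ell,\ell,\ell],\qquad\frac1m\sum f(u_i)=\tfrac16\Xi[\ell,\ell,\ell].$$
The quadratic part of $\ell$ drops out because $x_1-\Omega b=0$. Consequently,
$$\mathcal P(x)=-\tfrac12x_1'\Omega^{-1}x_1+\tfrac12x_2[b,b]-\tfrac13\Xi[b,b,b]+\text{terms of degree at least }4.\tag{A.10}$$
Step 1 now gives $\mathbf E|m\mathcal P(x(\theta_*))|\le CmK\tau^2=CK$. So $L_n(\theta_*)=O_p(K)$.

*Step 3: the mean.* Let $\psi_n(\theta)=K^{-1}\mathbf E\mathcal P(x(\theta))$. A joint cumulant of $j\ge2$ coordinates of $x$ equals $m^{1-j}K$ times the corresponding cumulant of $t_1$. By Assumption 3.6, the latter is $O(1/K)$, together with its first two derivatives in $\theta$. The coordinates of $\nu$ also have two bounded derivatives. The moment–cumulant formula gives a finite expansion
$$\psi_n(\theta)=\sum_{r\ge0}m^{-r}\phi_r(\theta).$$
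The $\phi_r$ do not depend on $n$. They and their first two derivatives are bounded uniformly in $K$.

Since $\phi_0=\mathcal P(\nu)/K$, (A.10) gives
$$\nabla\phi_0(\theta_*)=0,\qquad\nabla^2\phi_0(\theta)=-G'\Omega^{-1}G+O(\|\theta-\theta_*\|).$$

Next, $K\phi_1=\frac12\operatorname{tr}\{\nabla^2\mathcal P(\nu)\,\mathsf C\}$, where $\mathsf C=K\operatorname{Var}t_1(\theta)$. The $(1,1)$ block of $\mathsf C$ is $\Omega+\nu_2-\nu_1\nu_1'/K$, and at $\theta_*$ its $(2,1)$ block is $\Xi$. Let a dot denote a partial derivative at $\theta_*$, and put $\varpi=\sum_{j,k,l}\Xi_{jkl}(\Omega^{-1}\dot\nu_1)_j(\Omega^{-1})_{kl}$. The three displayed terms of (A.10) contribute to $K\dot\phi_1$, respectively,
$$-\tfrac12\operatorname{tr}(\Omega^{-1}\dot\nu_2),\qquad\tfrac12\operatorname{tr}(\Omega^{-1}\dot\nu_2)+\varpi,\qquad-\varpi.$$
Terms of higher degree contribute nothing, since $\nu(\theta_*)=0$. Hence $\nabla\phi_1(\theta_*)=0$.

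For $t$ in a small fixed interval $[0,t_0]$, the function $\sum_rt^r\phi_r$ thus has gradient $O(t^2)$ at $\theta_*$ and Hessian $-G'\Omega^{-1}G+O(\|\theta-\theta_*\|+t)$. For large $K$ it has a unique stationary point $\vartheta(t)=\theta_*+O(t^2)$ in a small fixed ball. Set $\theta_n=\vartheta(K/n)$. Then, uniformly on $\Theta_M$ and with $h=\sqrt n(\theta-\theta_n)$,
$$n\{\psi_n(\theta)-\psi_n(\theta_n)\}=-\tfrac12h'V^{-1}h+o(\|h\|^2).\tag{A.11}$$

*Step 4: the fluctuations.* Let $\theta_1\in\Theta_M$ be any nonrandom base point, with $\delta$, $h$ and $e_i$ as in (A.2). Put $\sigma=1+\|h\|+\sqrt K\|\delta\|^\alpha$. We show that, uniformly on $\Theta_M$,
$$L_n(\theta)-L_n(\theta_1)=n\{\psi_n(\theta)-\psi_n(\theta_1)\}+h'S_n+U_n+o_p(\sigma).\tag{A.12}$$

First fix $\theta$. Let $\xi_i=t_i(\theta)-t_i(\theta_1)$ and $\xi=m^{-1}\sum\xi_i$. Assumption 3.6(a) and (R) give
$$\Big(\sum|\xi_i|_1^2\Big)^{1/2}\prec\sqrt n\|\delta\|^\alpha+1\le\frac\sigma\tau,\qquad\sqrt m\,\|\xi\|\prec\sigma,\qquad|\xi|_\infty\prec\|\delta\|+\tau\|\delta\|^\alpha+\tau^2.\tag{A.13}$$
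Replacing one observation changes $x$ and $\xi$ by $\prec\tau^2$ in $|\cdot|_\infty$, so the bounds on $|x|_\infty$ and $|\xi|_\infty$ survive the replacement.

The terms of degree $j\ge3$ in $m\mathcal P(x(\theta))-m\mathcal P(x(\theta_1))$ telescope into terms $Y=m\mathsf A[\xi,w_2,\dots,w_j]$. Here $\mathsf A$ is local and each $w_l$ is $x(\theta)$ or $x(\theta_1)$. Replace $W_i$ by an independent copy in one argument at a time, treating $\xi$ last.

- By (A.13), the changes through $\xi$ have root sum of squares $\prec\tau^{j-1}\sigma/\tau$.
- For the change through $w_l$, let $\mathsf A_l$ be the local matrix obtained by summing $|\mathsf A|$ over all indices except the $l$th and the first. Up to a common factor $\prec\tau^{j-2}$, the change is at most the sum of the entries of $\mathsf A_l|\xi|$ over the boundedly many coordinates associated with $Z_i$ or its copy. Each coordinate is associated with $\prec m$ observations. So the root sum of squares is $\prec\tau^{j-2}\sqrt m\|\xi\|\prec\tau^{j-2}\sigma$.

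By (E), $Y-\mathbf EY\prec\tau\sigma$.

The terms of degree two equal $-\frac n2\bar e'\Omega^{-1}\bar e$ plus the left side of (A.2). The first has the form $m\mathsf A[\xi,\xi]$. By (E) and (A.13), its deviation from its mean is
$$\prec(\sqrt n\|\delta\|^\alpha+1)(\|\delta\|+\tau\|\delta\|^\alpha+\tau^2)\le C\tau^{1/2}\sigma.$$
In (A.2), $\mathbf EU_n=0$. The summands of $R_n$ are at most $C\tau^2F_i\omega_i(\theta_1,\|\delta\|)$, so $R_n-\mathbf ER_n\prec\tau\sigma$ by (R).

Assumption 3.6(b) gives $\|(1-1/n)\mathbf Ee-G\delta\|\le C\tau\|\delta\|$. By (R), the centered middle term of (A.2) differs by $\prec\tau\sigma$ from $h'\tilde S_n$, where
$$\tilde S_n=-\sqrt n\,G'\Omega^{-1}\{\bar g(\theta_1)-\mu(\theta_1)\}.$$
The difference $\tilde S_n-n^{-1/2}\sum s_K(W_i)$ has mean square $O(\tau^{2\alpha})$, so $\tilde S_n=S_n+o_p(1)$.

We have shown that, for each $\theta$,
$$m\mathcal P(x(\theta))-m\mathcal P(x(\theta_1))-n\{\psi_n(\theta)-\psi_n(\theta_1)\}-h'\tilde S_n-U_n\prec\tau^{1/2}\sigma.$$
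After division by $\sigma$, the bound holds for the maximum over the net.

Between net points, (A.8) and $|\nabla\mathcal P(x)|_\infty\prec\tau$ show that $m\mathcal P(x)$ oscillates by $\prec\tau$. So does its mean. The same holds for $h'\tilde S_n$, and for $U_n$ because it holds for each of the other three terms in (A.2). The quantity $\sigma$ changes by at most a constant factor. With (A.9), this proves (A.12).

*Step 5: conclusion.* Take $\theta_1=\theta_n$ and let $K=o(n^\alpha)$. Since $\sqrt Kr^\alpha=(K/n^\alpha)^{1/2}(\sqrt nr)^\alpha$, Lemma A.1(b) and peeling give $U_n=o_p(1+\|h\|^2)$. Also $\sigma\le C(1+\|h\|^2)$. So (A.11) and (A.12) give (A.4), and Lemma A.2 applies. If in addition $K=o(n^{3/4})$, then $\sqrt n(\theta_n-\theta_*)\to0$, and $\theta_n$ may be replaced by $\theta_*$. ∎

### A.4 Proof of Theorem 3.3

Let $y=\rho\otimes B$, and let dots denote derivatives in $\theta$. Write $Q[\cdot]$ for expectation under a finitely supported law $Q$. Call $(\theta,Q)$ *$\eta$-regular* if $\|\theta-\theta_*\|\le\eta$, $KQ(\mathcal Z_k)\le C$ for all $k$, and all entries of
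$$KQ[y],\qquad KQ[yy']-\Omega,\qquad KQ[\dot y]-\sqrt KG$$
are at most $\eta$ in absolute value. This condition is convex in $Q$.

Let $P_n$ be the empirical law and $\eta=C\sqrt{(\log n)/m}\to0$. Let $\mathcal E$ be the event that $(\theta_*,P_n)$ is $\eta$-regular. Bernstein's inequality gives $P(\mathcal E^c)\le n^{-3}$. On $\mathcal E$, $(\theta,P_n)$ is $C\eta$-regular whenever $\|\theta-\theta_*\|\le\eta$.

At a $C\eta$-regular pair, the map $\Gamma$ of Section A.3, formed with $Q$, is a contraction of a ball $|\ell|_\infty\le C'\eta$. So $Q[e^uy]=0$, with $u=\ell'y$, has a solution with $|\ell|_\infty=O(\eta)$. The banded matrix $H=KQ[e^uyy']$ satisfies $H^{-1}=\Omega^{-1}+O(\eta)$ in all three operator norms. The same is true of the Hessian averaged between $0$ and $\ell$, which gives $\|\ell\|\le C\|KQ[y]\|$.

Put $a=Q[e^u]-1$ and $\mathcal L(\theta,Q)=2a-\log(1+a)+Q[f(u)]$. Then $L_n=n\mathcal L(\cdot,P_n)$, and
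$$\dot{\mathcal L}=\frac{1+2a}{1+a}Q[e^u\ell'\dot y]+Q[f'(u)\dot u],\qquad\dot\ell=-H^{-1}KQ[e^u(\dot y+y\ell'\dot y)].\tag{A.14}$$
Entrywise, $\dot\ell=-\sqrt K\Omega^{-1}G+O(\eta)=O(1)$. Differentiating once more gives $|\ddot\ell|_\infty=O(1)$.

Now differentiate $\dot{\mathcal L}$ in $\theta$. Every term with an undifferentiated factor $\ell$, or a factor $f'(u)$ or $f''(u)$, is $O(\eta)$. Therefore
$$\ddot{\mathcal L}=Q[\dot\ell'\dot y]+O(\eta)=-G'\Omega^{-1}G+O(\eta).\tag{A.15}$$

Next move mass $t$ from a point $w$ to a point $\tilde w$, and let $\partial$ denote the derivative in $t$. Then
$$\partial\ell=-KH^{-1}\{(e^uy)(\tilde w)-(e^uy)(w)\},$$
so $|\partial\ell|_1\le CK$. By (A.14), each column of $H\partial\dot\ell$ is $K$ times a vector with bounded $|\cdot|_1$ norm, plus a local matrix applied to $\partial\ell$. So $|\partial\dot\ell|_1\le CK$ as well. Moreover $Q|v'y|+Q\|v'\dot y\|\le C|v|_1/K$ for every vector $v$. The same inspection of terms now gives
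$$\partial\dot{\mathcal L}=Q[(\partial\ell)'\dot y]+O(\eta)=\{s_K(\tilde w)-s_K(w)\}'+O(\eta).\tag{A.16}$$

On $\mathcal E$, the bound on $\|\ell\|$ gives $|L_n(\theta_*)|\le Cn\|\bar g(\theta_*)\|^2=O_p(K)$ and $\|\dot{\mathcal L}(\theta_*,P_n)\|\le C\|\bar g(\theta_*)\|$. So $\mathbf E[\mathcal L(\theta,P_n)1_{\mathcal E}]$ has gradient $O(\tau)$ at $\theta_*$. By (A.15), and since $\tau=o(\eta)$, it has a stationary point $\theta_n=\theta_*+O(\tau)$.

Let $Y=\{\nabla L_n(\theta_n)-\sum s_K(W_i)\}1_{\mathcal E}$. The function $s_K$ is bounded, so $\|Y\|\le Cn$ and $\mathbf EY=o(1)$. Suppose that $\mathcal E$ holds both before and after $W_i$ is replaced. Integrating (A.16) over $0\le t\le1/n$ then gives $\|Y-Y^{(i)}\|\le C\eta$. By (E), $\mathbf E\|Y\|^2\le C(n\eta^2+1)=o(n)$.

Hence $n^{-1/2}\nabla L_n(\theta_n)=S_n+o_p(1)$. With (A.15) and Taylor's theorem this gives (A.4), and Lemma A.2 applies. ∎

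### A.5 Proof of Theorem 4.1

Sufficiency is Theorem 3.2. For necessity, suppose that the BvM property holds at some nonrandom $\theta_n^\circ$, and that $\kappa_n=K/n^\alpha\ge c$ along a subsequence.

By (A.11), (A.12) and Lemma A.1(b), $L_n=O_p(K)$ uniformly on each $\Theta_M$. By Lemma A.2(a), for large $M$ the set $\Theta_M$ has posterior mass at least $3/4$ with probability at least $3/4$. The ball of radius $\tau$ about $\theta_n^\circ$ has posterior mass tending to one. Therefore $\theta_n^\circ=\theta_*+O(\tau)$.

Let $\pi_n$ be the posterior density of $\sqrt n(\theta-\theta_n^\circ)$, and let $\varphi_n$ be the density of $\mathcal N_{\Delta_n,V}$. Then $\mathbf E\int|\pi_n-\varphi_n|\to0$. Along a further subsequence, $\pi_n(h)/\varphi_n(h)\to1$ in probability for almost every $h$.

Fix two such points $h_1\ne h_2$. Take $\theta_1=\theta_n^\circ+h_1/\sqrt n$ and $\theta=\theta_n^\circ+h_2/\sqrt n$. Then $L_n(\theta)-L_n(\theta_1)-(h_2-h_1)'S_n$ converges in probability to a constant. By (A.12), there are nonrandom $c_n$ with
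$$U_n/\sqrt{\kappa_n}-c_n\overset p\to0.\tag{A.17}$$
Note that $\kappa_n\asymp K\|\delta\|^{2\alpha}$.

By Hoeffding's decomposition, $\operatorname{Var}U_n$ is at least the variance of its degenerate part, which is
$$\frac{n-1}n\Big[\operatorname{tr}\{\Omega^{-1}\operatorname{Var}(g)\,\Omega^{-1}\operatorname{Var}(e)\}+\operatorname{tr}\{(\Omega^{-1}\operatorname{Cov}(e,g))^2\}\Big],\qquad g=g(W,\theta_1).$$
We have $\operatorname{Var}(g)=\Omega+o(1)$ and $\|q\|^2\ge cK$. So (4.1) makes the first trace at least $cK\|\delta\|^{2\alpha}$. Assumption 3.2(d) gives $\|\operatorname{Cov}(e,g)\|\le C\|\delta\|$, so the second trace is $O(K\|\delta\|^2)$. Since $\alpha<1$, it follows that $\operatorname{Var}U_n\ge c\kappa_n$.

In (A.3), inequality (R) and locality of $\Omega^{-1}$ give $\sup_z\mathbf E\|\lambda_I(z)\|^4\le C\tau^4$. Jensen's inequality and a conditional use of (R) then give
$$\mathbf EU_n^4\le C\tau^4\big(n^2\|\delta\|^{4\alpha}+n\|\delta\|^{2\alpha}\big)\le C\kappa_n^2.$$
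Thus $c_n$ is bounded and $U_n^2/\kappa_n$ is uniformly integrable. So (A.17) forces $\operatorname{Var}U_n=o(\kappa_n)$, a contradiction. ∎

### A.6 Proof of Proposition 4.1

(a) Put $v=\theta_*(1-\theta_*)$ and $\varsigma=1-2\theta_*$, and note that $\sqrt n\tau^4\to\kappa^2$. Let cell $k$ contain $n_k$ observations, with success fraction $\theta_*+x_k$. With probability tending to one, $n_k=m(1+o(1))$ and $|x_k|\le\tau\log n$ for all $k$.

Write $\langle\cdot\rangle$ for the average over cells with weights $n_k/n$, and let
$$\mathsf D_k(\theta)=\theta\log\frac{\theta}{\theta_*+x_k}+(1-\theta)\log\frac{1-\theta}{1-\theta_*-x_k}.$$
The tilted law gives cell $k$ mass proportional to $n_ke^{-\mathsf D_k}$, and gives the successes in that cell a share $\theta$ of this mass. Up to a term free of $\theta$, $L_n$ is therefore the Bernoulli log-likelihood minus $n\mathcal R$, where
$$\mathcal R=\langle\mathsf D\rangle+\log\langle e^{-\mathsf D}\rangle.$$

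Uniformly for $|\theta-\theta_*|\le n^{-1/2}$, with dots denoting derivatives in $\theta$,
$$\mathsf D_k=\frac{x_k^2}{2v}-\frac{\varsigma x_k^3}{3v^2}+O(\tau^4\log^4n),\qquad\dot{\mathsf D}_k=-\frac{x_k}v+\frac{\varsigma x_k^2}{2v^2}+O(\tau^3\log^3n),$$
and $\dot{\mathcal R}=\langle\mathsf D\dot{\mathsf D}\rangle-\langle\mathsf D\rangle\langle\dot{\mathsf D}\rangle+o(\tau^4)$.

Given the $Z_i$, the cells are independent, and $\langle x^j\rangle$ has standard deviation $O(\tau^j/\sqrt K)=O(\tau^{j+3})$. The binomial moments give $\langle x\rangle=O_p(\tau^4)$ and
$$\langle x^2\rangle=v\tau^2+o_p(\tau^2),\qquad\langle x^3\rangle=v\varsigma\tau^4+o_p(\tau^4),\qquad\langle x^4\rangle=3v^2\tau^4+o_p(\tau^4).$$
Hence
$$\dot{\mathcal R}=-\frac{\langle x^3\rangle}{2v^2}+\frac{7\varsigma\langle x^4\rangle}{12v^3}-\frac{\varsigma\langle x^2\rangle^2}{4v^3}+o_p(\tau^4)=\frac{\varsigma\tau^4}v+o_p(\tau^4).$$
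It follows that
$$L_n(\theta_*+n^{-1/2})-L_n(\theta_*)=S_n-\frac1{2v}-\frac{\varsigma\kappa^2}v+o_p(1).$$

Theorem 3.2 applies with $\alpha=1$ and $V=v$. By (A.4), the same difference equals $S_n-1/(2v)+\sqrt n(\theta_n-\theta_*)/v+o_p(1)$. So $\sqrt n(\theta_n-\theta_*)\to-\varsigma\kappa^2$.

(b) The expected number of cells containing no observation with $Y=0$ is
$$K\{1-(1-\theta_*)/K\}^n\ge n^{\theta_*-o(1)}.$$
The indicators of these events are negatively correlated. By Chebyshev's inequality, such a cell exists with probability tending to one. The corresponding coordinate of $g_i(\theta)$ is then nonnegative for every $i$ and every $\theta$, so $H_{n,K}=\emptyset$. ∎

### A.7 Proof of Theorem 5.1

Use the same $N$ in Section A.3 for all block sizes. Since $K$ is also the same, so is the function $\vartheta$. The $\phi_r$ now have $J+1$ uniformly bounded derivatives. By implicit differentiation, $\vartheta$ has $J$ derivatives on $[0,t_0]$, bounded uniformly in $K$.

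Apply Theorem 3.2 to each block. Total variation approximation by a nondegenerate normal law carries over to the coordinatewise medians. Averaging over the blocks, and using $K/\lfloor n/j\rfloor=jK/n+O(1/n)$, gives
$$\hat\theta^{(j)}=\vartheta(jK/n)+\Delta_n/\sqrt n+o_p(n^{-1/2}).$$
The jackknife weights sum to one, and the bound on a $J$th finite difference gives
$$\sum_{j=1}^J(-1)^{j-1}\binom Jj\vartheta(jK/n)=\vartheta(0)+O\big((K/n)^J\big)=\theta_*+o(n^{-1/2}).$$
This proves the first claim. It also gives $\hat\theta^{\rm jack}-\hat\theta^{(1)}=\theta_*-\theta_n+o_p(n^{-1/2})$. The second claim follows from Theorem 3.2, because a normal law is continuous in its mean for the total variation distance. ∎
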